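# A One-Variable Proof of the Regret Bound for Iterative Learning Control with Model Mismatch

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Balta, Iannelli, Smith, and Lygeros bounded the dynamic regret of an Iterative Learning Control (ILC) scheme that takes projected gradient steps computed from an inexact model. This note derives their estimate from the sign of one derivative of a scalar function. The proof uses no fixed-point characterization of the optimal input, no nonexpansiveness of the projection, and no contraction condition. It applies to every preconditioner and all nonnegative step-sizes, and it extends unchanged to constraint sets that are star-shaped about the optimal inputs. The printed form of the original bound has an indexing error that omits the cost of the first iteration. Scalar examples show that the correction made here is necessary and that the underlying tracking estimate is attained.

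## I. Introduction

An ILC scheme improves the input of a repeated task by combining measured outputs with a nominal model. If the plant changes between repetitions, the best input changes as well. Performance can then be measured by dynamic regret [1], the accumulated excess cost over the best input of each repetition. Regret guarantees for ILC appear in [2], [3]. The subject of this note is the main result of Balta et al. [3, Theorem 1], which concerns Preconditioned Online Gradient Descent (POGD).

Bounds of this type rest on an estimate of the distance between the updated input and the current optimizer. For exact gradients, such estimates are derived from strong convexity and smoothness in [4], [5]. Gradient errors are treated in [6], [7], and through semidefinite programming in [8]. The shortest earlier argument we know writes the optimizer as a fixed point of the exact projected step and then invokes nonexpansiveness of the projection. This is the route of [3], of [7, Lemma 1], and of the later work [9, Example 2.1].

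The proof below slides the updated input and the optimizer toward each other along the segment joining them. Each point minimizes its own objective, so the sum of the two objectives cannot fall below its starting value. This is a scalar form of a classical device, that of testing two variational inequalities at each other's solutions [10]. Nonexpansiveness is usually proved with the same device. The saving comes from applying it directly to the two points of interest, after which the intermediate facts about projections are unnecessary.

The note makes three contributions: (i) a proof of the regret bound from the definition of a minimizer, (ii) a correction of its summation range, with a counterexample to the printed form, and (iii) the removal of the design conditions from the bound, together with a relaxation of convexity.

The setting is recalled in Section II, and the proof is in Section III. The examples follow in Section IV and closing remarks in Section V.

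*Notation*: For $P=P^T\succ0$, write $\langle x,y\rangle_P=x^TPy$. Both the associated vector norm and its induced matrix norm are denoted by $\|\cdot\|_P$. Empty sums equal $0$ and empty products equal $1$.

## II. Problem Formulation

We use the model of [3]. At iteration $k\ge1$, an input $x$ produces the output $H_kx$ and the cost

$$f_k(x)=\tfrac12\left(\|H_kx-r\|_Q^2+\|x\|_R^2\right),$$

where $r$ is the reference and $Q,R$ are symmetric positive definite. The controller measures the output but knows only a nominal model $M$ of $H_k$. The true gradient and its available substitute are

$$\begin{aligned}\nabla f_k(x)&=H_k^TQ(H_kx-r)+Rx,\\ \tilde\nabla f_k(x)&=M^TQ(H_kx-r)+Rx.\end{aligned}\tag{1}$$

Let $\mathcal X\subseteq\mathbb R^{n_x}$ be convex and let $W=W^T\succ0$. With step-size $\alpha_k$, the POGD update is

$$p_k=x_k-\alpha_kW^{-1}\tilde\nabla f_k(x_k),\qquad x_{k+1}\in\operatorname*{argmin}_{x\in\mathcal X}\|x-p_k\|_W.\tag{2}$$

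Its dynamic regret is

$$J_d(T)=\sum_{k=1}^T\big(f_k(x_k)-f_k(x_k^*)\big),\qquad x_k^*\in\operatorname*{argmin}_{x\in\mathcal X}f_k(x).\tag{3}$$

As in [3], the minimizers in (2) and (3) are taken to exist. This is automatic when $\mathcal X$ is nonempty and closed. Define

$$A_k:=I-\alpha_kW^{-1}(M^TQH_k+R),\qquad b_k:=W^{-1}(H_k-M)^TQ(H_kx_k^*-r).$$

In this notation, the four assumptions of [3] read as follows, each for all $k$.

*Assumption 1:* $H_k=M+M\Delta_k$, where $M$ has full column rank and $\|\Delta_k\|_W\le\gamma$.

*Assumption 2:* $|f_k(x)-f_k(y)|\le\bar L\|x-y\|_W$ for all $x,y\in\mathcal X$.

*Assumption 3:* $\|x_k^*-x_{k+1}^*\|_W\le e_k$.

*Assumption 4:* $\|b_k\|_W\le\sigma_k\le\bar\sigma<\infty$.

Further, let

$$\phi_k:=\|A_k\|_W,\quad \Phi_{j,k}:=\prod_{i=j}^k\phi_i,\quad E_k:=\sum_{j=1}^ke_j\Phi_{j+1,k},\quad \delta_{x_1}:=\|x_1-x_1^*\|_W,$$

and denote the upper bound of [3, Theorem 1] by

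$$U(T):=\bar L\delta_{x_1}\sum_{k=1}^T\Phi_{1,k}+\bar L\bar\sigma\sum_{k=1}^T\sum_{j=1}^k\alpha_j\Phi_{j+1,k}+\bar L\sum_{k=1}^TE_k.\tag{4}$$

That theorem is printed as $J_d(T)\le U(T)$, under Assumptions 1–4 and the design conditions

$$W=M^TQM+R,\qquad w\gamma<1,\qquad 0<\alpha_k<\frac2{1+w\gamma},\tag{5}$$

where $w:=\|W^{-1}M^TQM\|_W$. The last step of its proof, however, sums the excess cost of iteration $k+1$ over $k=1,\dots,T$. The inequality established there is therefore

$$J_d(T+1)-J_d(1)\le U(T).\tag{6}$$

The printed form is false in general, as Section IV-A shows. We prove (6), with the same constants, and the resulting bound on $J_d(T)$.

## III. Regret Analysis

Section III-A proves the bound and then identifies the role of (5). Section III-B records how little of the convexity of $\mathcal X$ the proof uses.

### A. Dynamic Regret: Finite Horizon and Average Behavior

**Theorem 1 (Dynamic Regret Bound).** *Let Assumptions 2–4 hold. For any $W=W^T\succ0$, any step-sizes $\alpha_k\ge0$, and any $x_1$, the iterates (2) satisfy*

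$$\|x_{k+1}-x_{k+1}^*\|_W\le B_k:=\delta_{x_1}\Phi_{1,k}+\sum_{j=1}^k(\alpha_j\sigma_j+e_j)\Phi_{j+1,k}\tag{7}$$

*for all $k\ge0$, and (6) holds for all $T\ge0$. If $x_1\in\mathcal X$, then for all $T\ge1$,*

$$J_d(T)\le\bar L\delta_{x_1}+U(T-1).\tag{8}$$

*Proof:* Fix $k\ge1$, put $u:=x_{k+1}-x_k^*$, and consider

$$h(t):=\alpha_kf_k(x_k^*+tu)+\tfrac12\|x_{k+1}-tu-p_k\|_W^2,\qquad 0\le t\le1.$$

The points $x_k^*+tu$ and $x_{k+1}-tu$ lie in $\mathcal X$. By (3) and (2), both summands are therefore smallest at $t=0$. Differentiating and substituting (1) gives

$$\begin{aligned}0\le h'(0)&=\big\langle\alpha_kW^{-1}\nabla f_k(x_k^*)+p_k-x_{k+1},\,u\big\rangle_W\\&=\big\langle A_k(x_k-x_k^*)+\alpha_kb_k,\,u\big\rangle_W-\|u\|_W^2.\end{aligned}$$

The Cauchy–Schwarz inequality and Assumptions 3 and 4 now yield

$$\|x_{k+1}-x_{k+1}^*\|_W\le\|u\|_W+e_k\le\phi_k\|x_k-x_k^*\|_W+\alpha_k\sigma_k+e_k.\tag{9}$$

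Since $B_0=\delta_{x_1}$ and $B_k=\phi_kB_{k-1}+\alpha_k\sigma_k+e_k$, induction gives (7). By Assumption 2, the excess cost of iteration $k+1$ is at most $\bar LB_k$. Summing over $k=1,\dots,T$ and using $\sigma_j\le\bar\sigma$ gives (6). If $x_1\in\mathcal X$, then also $J_d(1)\le\bar L\delta_{x_1}$, and (8) follows. ∎

The right-hand side of (8) is exactly (4) with the outer sums running from $0$ to $T-1$. Because $U$ is nondecreasing, the printed inequality $J_d(T)\le U(T)$ is recovered when $x_1=x_1^*$.

The recursion (9) and its summation are as in [3]. The simplification lies in how (9) is reached and in what can be left out. The proof in [3] has three ingredients that are absent here.

1. It uses the identity $x_k^*=\Pi\big(x_k^*-\alpha_kW^{-1}\nabla f_k(x_k^*)\big)$, where $\Pi$ is the $W$-projection onto $\mathcal X$. This rests on necessity of the first-order condition for $f_k$ and on its sufficiency for the projection problem.
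2. It uses nonexpansiveness of $\Pi$, which rests on the first-order conditions of two projection problems.
3. It shows that $\phi_k<1$, using Assumption 1 and (5).

The first two are replaced by the single inequality $h'(0)\ge0$. The third is not needed for the bound to hold. It matters only for the growth of the bound, which the next result quantifies by a telescoping sum familiar from stochastic approximation (see, e.g., [11]).

**Corollary 2 (Explicit Growth Bound).** *Let Assumptions 1–4 and (5) hold, with $x_1\in\mathcal X$ and $\alpha_k\le\bar\alpha<2/(1+w\gamma)$. Then $\kappa:=\min\{1,\,2/\bar\alpha-1\}-w\gamma$ is positive, and*

$$J_d(T)\le\bar L\delta_{x_1}\sum_{k=0}^{T-1}\exp\Big(-\kappa\sum_{j=1}^k\alpha_j\Big)+\frac{\bar L\bar\sigma}{\kappa}\,T+\bar L\sum_{k=1}^{T-1}E_k.\tag{10}$$

*Proof:* Both $1$ and $2/\bar\alpha-1$ exceed $w\gamma$, so $\kappa>0$. Assumption 1 and the choice of $W$ give $A_j=(1-\alpha_j)I-\alpha_jW^{-1}M^TQM\Delta_j$. Hence

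$$\phi_j\le|1-\alpha_j|+\alpha_jw\gamma\le1-\kappa\alpha_j.$$

It follows that $\Phi_{1,k}\le\exp\big(-\kappa\sum_{j=1}^k\alpha_j\big)$ and

$$\kappa\sum_{j=1}^k\alpha_j\Phi_{j+1,k}\le\sum_{j=1}^k(\Phi_{j+1,k}-\Phi_{j,k})=1-\Phi_{1,k}\le1.$$

Inserting both estimates in (8) proves (10). ∎

The first term of (10) is $o(T)$ whenever $\sum_j\alpha_j=\infty$. For $\alpha_k=\alpha_0k^{-c}$ with $0\le c<1$, this gives the average regret estimate of [3, Corollary 2] with an explicit constant, and it also covers $c=1$. That conclusion of [3] is thus unaffected by the indexing error.

### B. Star-Shaped Constraints

Convexity entered the proof of Theorem 1 only to keep one segment inside $\mathcal X$.

**Corollary 3 (Regret without Convexity).** *Theorem 1 holds for a possibly nonconvex $\mathcal X$, and for any choice of nearest points in (2), provided that $\mathcal X$ contains the segment from each $x_k^*$ to every point of $\mathcal X$.*

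*Proof:* The segment from $x_k^*$ to $x_{k+1}$ lies in $\mathcal X$, so the same proof applies. ∎

For instance, let $\mathcal X=([0,2]\times[0,1])\cup([0,1]\times[0,2])$, which describes two inputs of which at most one may exceed a nominal level. Corollary 3 applies whenever the optimal inputs lie in $[0,1]^2$. For $W=I$ and small $\varepsilon>0$, the points of $\mathcal X$ nearest to $(2,2-\varepsilon)$ and $(2-\varepsilon,2)$ are $(2,1)$ and $(1,2)$, respectively. The projection is therefore discontinuous, so the proof works even where nonexpansiveness fails. Projected gradient methods on other classes of nonconvex sets are studied in [12].

## IV. Scalar Demonstration

Both examples have $M=1$ and $Q=R=\tfrac12$. With $W=M^TQM+R=1$, this gives $w=\tfrac12$.

### A. The Cost of the First Iteration

Let $H_k=1$, $r=0$, $\mathcal X=[a,a+1]$ with $a>0$, and $x_1=a+1$. Then $f_k(x)=x^2/2$, $x_k^*=a$, and $\delta_{x_1}=1$. Assumptions 1–4 hold with $\bar L=a+1$ and $\gamma=e_k=\bar\sigma=0$, and every constant step-size $\alpha\in(0,2)$ satisfies (5).

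Here $p_k=(1-\alpha)x_k$. If $\alpha(a+1)\ge1$, then $x_k=a$ for all $k\ge2$, so

$$J_d(T)=a+\tfrac12,\qquad U(T)=(a+1)\sum_{k=1}^T|1-\alpha|^k.$$

For $\alpha=1$, we obtain $J_d(T)>0=U(T)$ for every $T\ge1$, which refutes the printed inequality. The failure is not confined to this step-size. Whenever $|1-\alpha|<\tfrac12$, the full geometric series sums to less than $1$, and for large $a$ the printed inequality again fails for every $T\ge1$.

For $\alpha=1$, the bound (8) reads $a+\tfrac12\le a+1$. Letting $a\to\infty$ shows that the term $\bar L\delta_{x_1}$ in (8) cannot be multiplied by any constant smaller than $1$.

### B. Equality in the Tracking Estimate

Let $r=1$, $\mathcal X=[0,1]$, $x_1=1$, $0<\alpha_k\le1$, and $1>H_1>H_2>\dots>0$. Assumptions 1 and 2 and the conditions (5) hold with $\gamma=\bar L=1$. Direct calculation gives

$$x_k^*=\frac{H_k}{1+H_k^2},\qquad A_k=1-\frac{\alpha_k(1+H_k)}2>0,\qquad b_k=\frac{1-H_k}{2(1+H_k^2)}>0.$$

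The optimizers decrease with $k$, so we may take $e_k=x_k^*-x_{k+1}^*$ and $\sigma_k=b_k\le\tfrac12$. Since $p_k=A_kx_k+\alpha_k/2$ lies in $[0,1]$ whenever $x_k$ does, we have $x_{k+1}=p_k$. Therefore

$$x_{k+1}-x_{k+1}^*=\phi_k(x_k-x_k^*)+\alpha_k\sigma_k+e_k.$$

As $x_1>x_1^*$, the estimate (7) is an equality for every $k$. The initial error, the model mismatch, and the drift of the optimizer are all nonzero in this example.

## V. Conclusion

Once its summation range is corrected, the dynamic regret bound of [3] follows from one derivative along the segment between the updated input and the optimal input. The uncertainty description and the design conditions are needed only to control the growth of the bound. Convexity of the constraint set is needed only to keep that segment feasible.
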